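# The Optimal Convergence Rate of Simultaneous Perturbation Stochastic Approximation with Deterministic Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the perturbations of the simultaneous perturbation stochastic approximation algorithm can change the exponent of its convergence rate, and not merely the constant. In dimension three or more, we construct bounded deterministic perturbations for which the plain average of the iterates converges at rate $n^{-2/5}$, instead of the classical $n^{-1/3}$. Among bounded, persistently exciting perturbations with power-law gains, we prove that the exponent $2/5$ is optimal. In the same class, $1/3$ cannot be improved in dimension two, without averaging, or by the random directions algorithm.

## 1. Introduction

The simultaneous perturbation stochastic approximation (SPSA) algorithm of Spall [14] minimizes a function of $p$ variables using two noisy measurements per iteration. It estimates the derivative along a perturbation vector $d_n$ and moves along the vector $r_n$ of reciprocals of the entries of $d_n$. The random directions stochastic approximation (RDSA) algorithm of Kushner and Clark [8] moves along $d_n$ itself. For both, balancing the finite-difference bias against the noise gives an error of order $n^{-1/3}$.

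Much work has gone into choosing the perturbations. In [13], Sadegh and Spall optimize their distribution. In [3, 4], the two algorithms are compared through their asymptotic mean square errors. Deterministic perturbations are studied in [1, 12, 16], and averages of the iterates by Dippon and Renz in [6]. For the two-measurement algorithms, these choices affect the constant but not the exponent.

Faster rates have been obtained by changing the algorithm. Fabian [7] and Pachal et al. [9] take more measurements per iteration. Polyak and Tsybakov [11] and Dippon [5] keep two measurements, but replace $r_n$ by a kernel that is orthogonal to cubic polynomials in the perturbation. Neither $r_n$ nor $d_n$ can be such a kernel, since $r_n^i(d_n^i)^3$ and $(d_n^i)^4$ never take negative values.

In [15], Wang and Chong give sample-path conditions for the convergence of both algorithms. Their conditions do not force $r_nd_n^T$ to average to the identity, so they admit sequences quite unlike the usual ones. They also suggest that any difference in performance between SPSA and RDSA should be attributed to the perturbations rather than to the structure of the algorithms. This raises a question: what is the best rate that each algorithm can reach by the choice of perturbations alone?

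In this paper, we answer the question for bounded, persistently exciting perturbations and power-law gains. For the averaged iterates, the best exponent is $2/5$ for SPSA when $p\ge3$. It is $1/3$ for SPSA when $p\le2$, and for RDSA in every dimension. The improvement uses no kernel, no extra measurement, and no negative gain or weight. It comes from switching slowly among finitely many perturbation cycles whose biases cancel.

## 2. Stochastic Approximation with Deterministic Perturbations

Let $L:\mathbb R^p\to\mathbb R$ be the objective and $f=\nabla L$. Given deterministic vectors $d_n=[d_n^1,\dots,d_n^p]^T$, we measure $y_n^\pm=L(x_n\pm c_nd_n)+e_n^\pm$ and set

$$x_{n+1}=x_n-a_n\frac{y_n^+-y_n^-}{2c_n}\,u_n. \tag{1}$$

For SPSA, $u_n=r_n=[1/d_n^1,\dots,1/d_n^p]^T$. For RDSA, $u_n=d_n$. The gains are

$$a_n=an^{-\alpha},\qquad c_n=cn^{-\gamma},\qquad a,c,\gamma>0,\quad 0<\alpha\le1. \tag{2}$$

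We write $A_n=u_nd_n^T$, $e_n=e_n^--e_n^+$, and $\bar x_n=\frac1n\sum_{k=1}^nx_k$.

A *problem* consists of a deterministic initial point, an objective, and a noise sequence satisfying the following conditions:

(A1) $L$ is five times continuously differentiable, with bounded derivatives of orders two to five.

(A2) There exist $x^*$ and $h>0$ such that $f(x)^T(x-x^*)\ge h\|x-x^*\|^2$ for all $x$.

(A3) $\{e_n\}$ is a martingale difference sequence with uniformly bounded conditional variances.

In proofs we take $x^*=0$ and $L(0)=0$. Then $L(x)$ lies between two positive multiples of $\|x\|^2$, and $H=\nabla^2L(0)$ is positive definite. The letters $C$ and $\delta$ denote positive constants that may change from line to line.

We consider perturbations that satisfy a persistent excitation condition:

(P) The sequences $\{d_n\}$ and $\{u_n\}$ are bounded, and there exist $\epsilon,B>0$ such that, for all unit vectors $v$ and all $m\le n$,
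$$\sum_{k=m}^na_k(v^TA_kv-\epsilon)\ge-B.$$

**Definition 1.** The sequence $\{A_n\}$ has *constant mean* $M$ if $A_n=M+F_n+o(1)$, where $\sum a_nF_n$ converges.

This is condition (C4) of [15], applied to $A_n-M$. Periodic perturbations have a constant mean. So does almost every realization of bounded i.i.d. matrices $A_n$ when $\alpha>1/2$. For bounded $\{d_n\}$ and $\{u_n\}$, a constant mean with $M+M^T$ positive definite implies (P).

## 3. Cancellation of the Bias

This section concerns SPSA. Let $\mathcal D$ be either of the following sets:

(D1) $\{\pm1,\pm2,\pm3\}^p$, where $p\ge3$;

(D2) the rational vectors with $1-\rho<|d^i|<1+\rho$ for all $i$, where $p\ge4$ and $\rho\in(0,1)$ is arbitrary.

For a vector $d$, let $r$ denote its vector of reciprocals.

**Definition 2.** A *design* is a finitely supported probability measure $\mu$ on $\mathcal D$ with rational weights. It is *admissible* if $M_\mu=E_\mu[rd^T]$ has a positive definite symmetric part.

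Let $\tau(d)=\frac16L'''(0)[d,d,d]$. If the perturbations cycle through a design $\mu$, then to leading order the mean step vanishes at
$$x=-c_n^2H^{-1}M_\mu^{-1}E_\mu[\tau(d)r].$$
We seek designs for which these points sum to zero for every cubic form $\tau$. Symmetry will reduce this to two scalar equations. Define

$$q_1(d)=[(d^1)^3,\dots,(d^p)^3]^T,\qquad q_2(d)=\|d\|^2d,$$

and let $\phi(\mu)\in\mathbb Q^2$ have coordinates $\phi_l(\mu)=E_\mu[q_l(d)^TM_\mu^{-1}r]$.

**Lemma 1.** *Let $v\neq0$ be such that the vectors of $\{\pm1\}^p$ orthogonal to $v$ span $v^\perp$. Put*
$$\kappa(d)=(v^Tr)(v^Td),\qquad \psi(d)=\left(\frac{v^Tq_1(d)}{v^Td},\ \|d\|^2\right).$$
*Suppose that a linear functional $\Lambda$ satisfies $\Lambda\phi(\mu)\ge0$ for every admissible design. Then $\Lambda\psi(d_+)\ge\Lambda\psi(d_-)$ whenever $d_\pm\in\mathcal D$ and $\kappa(d_+)>0>\kappa(d_-)$.*

*Proof.* Let $\mu_0$ be uniform on the sign vectors orthogonal to $v$. Then $M_{\mu_0}$ is symmetric and positive semi-definite, with kernel spanned by $v$. Let $\nu$ give positive rational weights $w_\pm$ to $d_\pm$, chosen so that
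$$\bar\kappa=w_+\kappa(d_+)+w_-\kappa(d_-)=v^TM_\nu v>0.$$

For rational $t\in(0,1)$, put $\mu_t=(1-t)\mu_0+t\nu$. Write $M_{\mu_t}$ in blocks along $v^\perp$ and $v/\|v\|$. As $t\to0$, the first diagonal block tends to a positive definite matrix. The off-diagonal blocks are $O(t)$, and the last entry is $t\bar\kappa/\|v\|^2$. Taking Schur complements shows that $\mu_t$ is admissible for small $t$, and that
$$tM_{\mu_t}^{-1}\to vv^T/\bar\kappa.$$

Let $\beta=(1,p)$, so that $q_l(d)=\beta_ld$ on sign vectors. Since $E_{\mu_t}[d^TM_{\mu_t}^{-1}r]=p$,
$$\phi_l(\mu_t)=p\beta_l+E_\nu\big[(q_l(d)-\beta_ld)^T\,tM_{\mu_t}^{-1}r\big].$$
Letting $t\to0$, we obtain

$$\phi(\mu_t)\to(p-1)\beta+\psi(d_+)+\frac{w_-|\kappa(d_-)|}{\bar\kappa}\big(\psi(d_+)-\psi(d_-)\big). \tag{3}$$

The fraction tends to infinity when the weights are chosen so that $\bar\kappa\downarrow0$. Since $\Lambda$ is nonnegative on the right side of (3), the claim follows. □

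With this lemma we can find the required designs.

**Proposition 1.** *There exist admissible designs $\mu_1,\dots,\mu_J$ such that, for every cubic form $\tau$,*

$$\sum_{j=1}^JM_{\mu_j}^{-1}E_{\mu_j}[\tau(d)r]=0. \tag{4}$$

*Proof.* We first show that $0$ is in the convex hull of the values of $\phi$ on admissible designs. If not, some $\Lambda=(\Lambda_1,\Lambda_2)\ne0$ satisfies the hypothesis of Lemma 1.

In case (D1), take $v=[1,-1,0,\dots,0]^T$. Then
$$\kappa(d)=-\frac{(d^1-d^2)^2}{d^1d^2},\qquad \psi_1(d)=(d^1)^2+d^1d^2+(d^2)^2.$$
Apply Lemma 1 to the following pairs, with all further coordinates equal to $1$.

| $d_+$ | $d_-$ | $\psi(d_+)-\psi(d_-)$ |
|---|---|---|
| $(1,-3,1)$ | $(1,2,1)$ | $(0,5)$ |
| $(1,-3,1)$ | $(1,2,3)$ | $(0,-3)$ |
| $(1,-1,1)$ | $(1,2,1)$ | $(-6,-3)$ |
| $(3,-3,1)$ | $(1,2,1)$ | $(2,13)$ |

The first two rows give $\Lambda_2=0$. The last two then give $\Lambda_1=0$, a contradiction.

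In case (D2), take $v=[1,1,1,1,0,\dots,0]^T$. For $t$ and $w>1$ close to $1$, let
$$d(t,w)=t\,\big[w+\sqrt{w^2-w},\ w-\sqrt{w^2-w},\ -1,-1,1,\dots,1\big]^T.$$
At this point $v^Tr=0$, $v^Td=2t(w-1)>0$, and
$$\psi(d(t,w))=t^2\,(4w^2+w+1,\ 4w^2-2w+p-2).$$
A small change in the first coordinate gives $\kappa$ either sign. So $d(t,w)$ is a limit of points of $\mathcal D$ with $\kappa>0$, and also of points with $\kappa<0$. By Lemma 1 and continuity, $\Lambda\psi(d(t,w))$ is constant. Its coefficients of $w^2$ and $w$ give $\Lambda_1+\Lambda_2=0$ and $\Lambda_1-2\Lambda_2=0$, again a contradiction.

Thus $0$ is a convex combination of finitely many values of $\phi$. These values are rational, so the weights can be taken rational. Repeating designs as needed, we obtain admissible $\nu_1,\dots,\nu_K$ with $\sum_k\phi(\nu_k)=0$.

Let the $\mu_j$ be all the images $P\nu_k$ under signed permutation matrices $P$, counted with multiplicity. They are admissible, because $M_{P\nu}=PM_\nu P^T$. The inner product of the left side of (4) with a vector $z$ equals
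$$\sum_kE_{\nu_k}[q(d)^TM_{\nu_k}^{-1}r],\qquad\text{where } q(d)=\sum_P\tau(Pd)P^Tz.$$
The cubic map $q$ satisfies $q(Pd)=Pq(d)$ for all $P$. Its $i$th coordinate is therefore odd in $d^i$, and even and symmetric in the other coordinates, with coefficients independent of $i$. Hence $q$ is a linear combination of $q_1$ and $q_2$, and the sum is zero. □

## 4. Convergence Rate of Averaged SPSA

Represent each design of Proposition 1 as the uniform distribution on a list of $m$ vectors, with repetitions allowed and $m$ common to all lists. A *pass* is one run through a list.

We arrange $\{d_n\}$ in *epochs*. Epoch $k$ consists of $k^4$ passes through the first list, then $k^4$ passes through the second, and so on through all $J$ lists. Up to time $n$ there are $O(n^{1/5})$ changes of list, and the epoch containing $n$ has length $O(n^{4/5})$. Let $M_n$ be the matrix $M_{\mu_j}$ of the list in use at time $n$.

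The partial sums of $A_n-M_n$ vanish at the end of every pass. By summation by parts, those of $a_n(A_n-M_n)$ are bounded. Hence the sequence satisfies (P).

In this section we take $\alpha=3/5$ and $\gamma=1/10$, with arbitrary $a,c>0$. We first bound the unaveraged iterates.

**Lemma 2.** *For every problem, $E\|x_n-x^*\|^2=O(n^{-2/5})$ and $E\|x_{n+1}-x_n\|=O(n^{-1/2})$.*

*Proof.* By (A1),

$$x_{i+1}-x_i=-a_iA_if(x_i)+a_i\frac{e_i}{2c_i}r_i+O(a_ic_i^2). \tag{5}$$

Let a pass begin at time $n$, and let $E_n$ denote expectation given the past before $e_n$ is drawn. Iterating (5) at most $m$ times gives

$$E_n\|x_i-x_n\|^2\le Ca_n^2(\|x_n\|^2+c_n^{-2}),\qquad n\le i\le n+m. \tag{6}$$

Within the pass, $a_i=a_n+O(a_n^2)$. Also $a_n/c_n=O(c_n^2)$. Summing (5) and using (6), we get
$$E_n(x_{n+m}-x_n)=-ma_nM_nf(x_n)+O(a_nc_n^2+a_n^2\|x_n\|).$$

Admissibility and (A2) give $f(x)^TM_nf(x)\ge\delta\|x\|^2$. Since $f$ is Lipschitz,
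$$E_nL(x_{n+m})\le L(x_n)-\delta a_n\|x_n\|^2+Ca_n\big(c_n^2\|x_n\|+a_n\|x_n\|^2+a_nc_n^{-2}\big).$$
Both $c_n^4$ and $a_nc_n^{-2}$ are of order $n^{-2/5}$. Young's inequality therefore yields, for large $n$,
$$EL(x_{n+m})\le(1-\delta a_n)EL(x_n)+Ca_nn^{-2/5}.$$

Since $(n+m)^{-2/5}=(1-o(a_n))n^{-2/5}$, induction gives $EL(x_n)=O(n^{-2/5})$ at the starts of passes. By (6) this holds at all times. The second assertion follows from (5). □

We now sum the recursion, as Polyak and Juditsky do in [10], and use (4) to remove the leading bias.

**Theorem 1.** *Let $\mathcal D$ be as in (D1) or (D2). With the perturbations and gains above, the SPSA algorithm satisfies, for every problem,*
$$E\|\bar x_n-x^*\|=O(n^{-2/5}).$$

*Proof.* Let $\tau(d)=\frac16L'''(0)[d,d,d]$. By Taylor's theorem and (A1),
$$\frac{L(x+c_nd_n)-L(x-c_nd_n)}{2c_n}=d_n^THx+c_n^2\tau(d_n)+O(\|x\|^2+c_n^4).$$
Put $\Gamma_n=M_n^{-1}$. Multiplying (1) by $\Gamma_n/a_n$ and rearranging gives

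$$\begin{aligned}Hx_n={}&\frac{\Gamma_n}{a_n}(x_n-x_{n+1})-(\Gamma_nA_n-I)Hx_n-c_n^2\tau(d_n)\Gamma_nr_n\\&+\frac{e_n}{2c_n}\Gamma_nr_n+O(\|x_n\|^2+c_n^4).\end{aligned}$$

We sum over $n\le N$ and bound the expected norm of each of the five sums.

For the first, the increments of $\Gamma_n/a_n$ are $O(n^{3/5})$ at a change of list and $O(n^{-2/5})$ otherwise. Since $E\|x_n\|=O(n^{-1/5})$, summation by parts gives the bound
$$C\Big(N^{2/5}+N^{1/5}N^{2/5}+\sum_{n\le N}n^{-3/5}\Big)=O(N^{3/5}).$$

For the second, the partial sums of $\Gamma_nA_n-I$ vanish after each pass, so they are bounded. Summation by parts and Lemma 2 give $O(N^{1/2})$.

For the third, the partial sums of $\tau(d_n)\Gamma_nr_n$ vanish after each epoch by (4), so they are $O(n^{4/5})$. Summation by parts against $c_n^2=c^2n^{-1/5}$ gives $O(N^{3/5})$.

The fourth sum is a martingale with second moment $O(\sum_{n\le N}c_n^{-2})=O(N^{6/5})$. The fifth is $O(N^{3/5})$ by Lemma 2.

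Therefore $E\|NH\bar x_N\|=O(N^{3/5})$, and $H$ is invertible. □

## 5. Limits on the Convergence Rate

We now consider either algorithm, with any perturbations satisfying (P). No limiting frequencies are assumed to exist. In Lemmas 3–5 we take $\alpha<1$.

Our main tool is the generalized average used in [15], taken with a scaled step-size. For $0<\eta\le\eta_0=\min\{1/a,\ \epsilon/(2B)\}$, define
$$A_1^{(\eta)}=\epsilon I,\qquad A_{n+1}^{(\eta)}=A_n^{(\eta)}+\eta a_n(A_n-A_n^{(\eta)}).$$

For $s>0$, let $W(n,m)=(I-sa_{n-1}A_{n-1})\cdots(I-sa_mA_m)$, with $W(n,n)=I$. For a sequence $g$, let $z=\mathcal Sg$ be the solution of
$$z_1=0,\qquad z_{n+1}=z_n-sa_n(A_nz_n-g_n).$$

**Lemma 3.** *The matrices $A_n^{(\eta)}$ are bounded uniformly in $n$ and $\eta$, and $v^TA_n^{(\eta)}v\ge\frac\epsilon2\|v\|^2$. For all small $s$ we have $W(n,1)\to0$ and, for each $k\ge0$,*

$$\sup_n\frac{\|(\mathcal Sg)_n\|}{c_n^k}\le C_{s,k}\sup_n\frac{\|g_n\|}{c_n^k},\qquad \limsup_n\frac{\|(\mathcal Sg)_n\|}{c_n^k}\le\frac8\epsilon\limsup_n\frac{\|g_n\|}{c_n^k}. \tag{7}$$

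*Proof.* Each $A_n^{(\eta)}$ is a convex combination of $\epsilon I$ and the $A_i$, so it is bounded. Moreover,
$$A_n^{(\eta)}-\epsilon I=\eta\sum_{i<n}\pi_ia_i(A_i-\epsilon I),\qquad \pi_i=\prod_{i<j<n}(1-\eta a_j).$$
The $\pi_i$ are nonnegative and increase to $1$. The sum is therefore a convex combination of tail sums $\sum_{i=m}^{n-1}a_i(A_i-\epsilon I)$. By (P), $v^TA_n^{(\eta)}v\ge\epsilon-\eta B\ge\epsilon/2$ for unit $v$.

As in the classical method of averaging, let $T_n=I+(s/\eta_0)A_n^{(\eta_0)}$. Then
$$T_{n+1}(I-sa_nA_n)T_n^{-1}=I-sa_nA_n^{(\eta_0)}+O(s^2a_n).$$
For small $s$ this matrix has norm at most $1-\epsilon sa_n/4$. Hence
$$\|W(n,m)\|\le2\prod_{i=m}^{n-1}(1-\epsilon sa_i/4).$$

It follows that $W(n,1)\to0$ and $\|(\mathcal Sg)_n\|\le2\zeta_n$, where $\zeta_1=0$ and
$$\zeta_{n+1}=(1-\epsilon sa_n/4)\zeta_n+sa_n\|g_n\|.$$
Dividing by $c_{n+1}^k$ and using $c_n/c_{n+1}=1+o(a_n)$ gives (7). □

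Next we introduce the test objectives. Fix a cubic form $\tau$ and a smooth, compactly supported function $\chi$ that equals $1$ on the ball of radius $1+\sup_nc_n\|d_n\|$. Put
$$L_\theta(x)=s\big(\tfrac12\|x\|^2-\theta\chi(x)\tau(x)\big).$$
For small $\theta>0$, this function is strongly convex and satisfies (A1–2) with $x^*=0$. Define sequences $Y$ and $Z$ by
$$\{c_n^2Y_n\}=\mathcal S\{c_n^2\tau(d_n)u_n\},\qquad \{c_n^4Z_n\}=\mathcal S\{c_n^4A_n\nabla\tau(Y_n)\}.$$

By (7), $\limsup\|Y_n\|$ and $\limsup\|Z_n\|$ are bounded independently of $s$. Write $DV_n=(V_{n+1}-V_n)/a_n$. Up to sequences that tend to zero,

$$DY=s\big(\tau(d)u-AY\big),\qquad DZ=sA\big(\nabla\tau(Y)-Z\big). \tag{8}$$

**Lemma 4.** *Fix a small $s$. For all small $\theta>0$, the noise-free iterates for $L_\theta$ started at $x_1=0$ satisfy*

$$x_n=\theta c_n^2Y_n+\theta^3c_n^4Z_n+O(c_n^6). \tag{9}$$

*Proof.* The central difference quotient of $\tau$ at $x$ is exactly $d_n^T\nabla\tau(x)+c_n^2\tau(d_n)$. So, while the iterates remain in the unit ball,
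$$\{x_n\}=\theta\,\mathcal S\{c_n^2\tau(d_n)u_n+A_n\nabla\tau(x_n)\}.$$

Suppose that $\|x_i\|\le(c_i/c_1)^2$ for all $i\le n$. Applying (7) to the input truncated at time $n$ gives $\|x_{n+1}\|\le C\theta c_{n+1}^2$, with $C$ independent of $n$ and $\theta$. For small $\theta$, the supposed bound therefore holds for all $n$ by induction.

Since $\nabla\tau$ is quadratic, (7) now gives $x_n=\theta c_n^2Y_n+O(c_n^4)$. Hence $\nabla\tau(x_n)=\theta^2c_n^4\nabla\tau(Y_n)+O(c_n^6)$. One more application of (7) gives (9). □

We need long-run means of $Y$ and $Z$. Fix $k\in\{2,4\}$ with $k\gamma<1$, and a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded sequence $V$, put
$$\langle V\rangle=\lim_{N\to\mathcal U}\frac{\sum_{n\le N}c_n^kV_n}{\sum_{n\le N}c_n^k}.$$
This mean is linear and positive, and it vanishes on sequences that tend to zero.

Suppose that $V$ and $DV$ are bounded. Since $c_n^k/a_n$ is monotone, summation by parts gives
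$$\sum_{n\le N}c_n^kDV_n=O(1+c_N^k/a_N)=o\Big(\sum_{n\le N}c_n^k\Big).$$
Also $D(UV)=(DU)V+U\,DV+O(a_n)$ for any two such sequences. Hence

$$\langle DV\rangle=0,\qquad \langle(DU)V\rangle=-\langle U\,DV\rangle. \tag{10}$$

Let $G_n=(A_n^{(s^2)})^{-1}$. By Lemma 3, with constants independent of $s$,

$$\|G_n\|\le C,\qquad \|DG_n\|\le Cs^2,\qquad v^TG_nv\ge\delta\|v\|^2. \tag{11}$$

**Lemma 5.** *We have $\langle AY\rangle=\langle\tau(d)u\rangle$. Moreover, as $s\to0$,*
$$\langle Y\rangle=\langle\tau(d)Gu\rangle+o(1),\qquad \langle Z\rangle=\langle\nabla\tau(Y)\rangle+o(1).$$

*Proof.* The first assertion follows from (8) and (10).

We next prove a form of the mean ergodic theorem. Let $\xi<\eta$, and let $X$, $U$, $V$ be corresponding entries of $A$, $A^{(\eta)}$, $A^{(\xi)}$. Then $DU=\eta(X-U)$ and $DV=\xi(X-V)$. By (10),
$$\langle XU\rangle=\langle U^2\rangle,\qquad\langle XV\rangle=\langle V^2\rangle,\qquad(\eta+\xi)\langle UV\rangle=\eta\langle V^2\rangle+\xi\langle U^2\rangle.$$
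Therefore
$$\langle(U-V)^2\rangle=\frac{\eta-\xi}{\eta+\xi}\big(\langle U^2\rangle-\langle V^2\rangle\big).$$
So $\langle U^2\rangle$ is monotone in $\eta$ and converges as $\eta\downarrow0$. The same identity then shows that

$$\big\langle\|A^{(\sqrt s)}-A^{(s^2)}\|^2\big\rangle\to0\quad\text{as }s\to0. \tag{12}$$

Now let $V$ be any of $Y$, $Z$, and $\nabla\tau(Y)$. Then $\limsup\|V_n\|\le C$ and, by (8), $\limsup\|DV_n\|\le Cs$. Write
$$(GA-I)V=s^{-1/2}G\,(DA^{(\sqrt s)})\,V+G\,(A^{(\sqrt s)}-A^{(s^2)})\,V.$$
The first term has mean $O(\sqrt s)$ by (10) and (11). The second has mean $o(1)$ by (12) and the Cauchy–Schwarz inequality. Thus
$$\langle GAV\rangle=\langle V\rangle+o(1).$$

Also $s^{-1}\langle G\,DV\rangle=-s^{-1}\langle(DG)V\rangle=O(s)$. Multiplying the two equations in (8) by $G/s$ and taking means completes the proof. □

We say that an estimate $\hat x_n$ *beats* $n^{-b}$ if $E\|\hat x_n-x^*\|=o(n^{-b})$ for every problem.

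**Theorem 2.** *Let the gains satisfy (2) and the perturbations satisfy (P).*

*(a) The average $\bar x_n$ does not beat $n^{-1/3}$ for RDSA, for SPSA with $p\le2$, or for SPSA when $\{A_n\}$ has a constant mean.*

*(b) The iterate $x_n$ does not beat $n^{-1/3}$ for either algorithm.*

*(c) The average $\bar x_n$ does not beat $n^{-2/5}$ for SPSA.*

*In each case the failure occurs for an infinitely differentiable, strongly convex objective, with either zero noise or i.i.d. Gaussian noise.*

*Proof.* Suppose first that $\alpha=1$. Take $L=\frac s2\|x\|^2$ with $sa\sup_n\|A_n\|\le1/10$, no noise, and $x_1\ne0$. Then $\|x_{n+1}-x_n\|\le\|x_n\|/(10n)$. This gives $\|x_N\|\ge\delta N^{-1/10}$, and $\|x_n-x_N\|\le\|x_N\|/2$ for $N\le n\le2N$. Hence $\|2\bar x_{2N}-\bar x_N\|\ge\|x_N\|/2$, and all three claims follow. From now on let $\alpha<1$.

*The noise.* Take $L=\frac s2\|x\|^2$ with $s$ small, $x_1=0$, and independent standard Gaussian $e_n$. Then $x_N=\sum_{n<N}w_{N,n}e_n/(2c_n)$, where $w_{N,n}=a_nW(N,n+1)u_n$. By telescoping,
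$$s\sum_{n<N}w_{N,n}d_n^T=I-W(N,1)\to I.$$
The average $\bar x_N$ has a representation of the same form, whose weights satisfy the same limit relation. In both cases $\sum_n\|w_{N,n}\|\ge\delta$ for large $N$.

By the Cauchy–Schwarz inequality, both estimates have second moment at least $\delta/\sum_{n\le N}c_n^2$. They are centered Gaussian vectors, so their expected norms are at least $\delta(\sum_{n\le N}c_n^2)^{-1/2}$. This proves (a) and (b) when $\gamma\ge1/6$, and (c) when $\gamma\ge1/10$.

*The first-order bias.* Let $\gamma<1/6$, and use the mean with $k=2$. By (9), claim (a) follows once we find $\tau$ and $s$ with $\langle Y\rangle\ne0$, because then $\limsup\|\bar x_N\|/c_N^2>0$.

For RDSA, let $\omega(d)=\|d\|^2$. For SPSA with $p\le2$, let $\omega(d)=(d^1)^2(d^p)^2$. In both cases $\tau_i(d)=\omega(d)u^i$ is a cubic form for each $i$. Let $Y_{[i]}$ be the sequence associated with $\tau_i$. By Lemma 5 and (11),
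$$\sum_{i=1}^p\langle Y_{[i]}^i\rangle=\langle\omega(d)\,u^TGu\rangle+o(1)\ge\delta\langle\omega(d)\|u\|^2\rangle+o(1).$$

The last mean is positive. For SPSA this holds because $d_n$ and $r_n$ are bounded. For RDSA it is at least $\langle\|d\|^2\rangle^2$, and (10) gives
$$\langle\|d\|^2\rangle=\operatorname{tr}\langle A\rangle=\operatorname{tr}\langle A^{(\eta_0)}\rangle\ge p\epsilon/2.$$
So for small $s$, some $\langle Y_{[i]}\rangle$ is nonzero.

For SPSA in any dimension, take $\tau(x)=x^1\|x\|^2$. By Lemma 5, the first coordinate of $\langle AY\rangle$ is

$$\langle AY\rangle^1=\langle\|d\|^2\rangle>0. \tag{13}$$

Suppose that $\{A_n\}$ has constant mean $M$. Then $F=DR$, where $R_n=-\sum_{i\ge n}a_iF_i\to0$. By (10), $\langle(A-M)Y\rangle=-\langle R\,DY\rangle=0$. So (13) gives $M\langle Y\rangle\ne0$, which completes (a).

For each algorithm we have now found a sequence $Y$ that does not tend to zero. By (9), this proves (b).

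*The second-order bias.* Let $\gamma<1/10$, and use the mean with $k=4$. Consider SPSA with $\tau(x)=x^1\|x\|^2$. Equation (13) still holds, and it implies $\langle\|Y\|^2\rangle\ge\delta$ with $\delta$ independent of $s$.

The first coordinate of $\nabla\tau(x)$ is $\|x\|^2+2(x^1)^2$. By Lemma 5, $\langle Z^1\rangle\ge\delta+o(1)$, which is positive for small $s$. Fix such an $s$. By (9), the iterates for $L_{2\theta}$ and $L_\theta$ satisfy
$$x_n(2\theta)-2x_n(\theta)=6\theta^3c_n^4Z_n+O(c_n^6).$$
So for at least one of these two objectives, $\limsup\|\bar x_N\|/c_N^4>0$. Since $4\gamma<2/5$, this proves (c). □

## 6. Some Remarks on SPSA and RDSA

The rate $n^{-1/3}$ is attained by both averaged algorithms in every dimension. To see this, cycle through all sign vectors, so that the algorithms coincide, and repeat the estimates of Section 4 with $\alpha=2/3$ and $\gamma=1/6$. The third sum is then $O(N^{2/3})$ without any cancellation. Under (2) and (P), the optimal exponents for $\bar x_n$ are therefore as follows.

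| | $p\le2$ | $p\ge3$ |
|---|---|---|
| RDSA | $1/3$ | $1/3$ |
| SPSA | $1/3$ | $2/5$ |

The comparison of the two structures in [15] treats $r_nd_n^T$ as positive semi-definite. This holds only when the entries of $d_n$ have equal magnitudes. For example, $d=[1,2]^T$ and $v=[1,-1]^T$ give $v^Trd^Tv=-1/2$. Such negative values make (3) an extrapolation, in the manner of Richardson, although every probability involved is positive. For RDSA the corresponding quantity is $(v^Td)^2$, which is never negative.

The difference does not require large perturbations. When $p\ge4$, the sequence in Theorem 1 can be taken arbitrarily close to a sequence of sign vectors, so that $r_n$ and $d_n$ are uniformly as close as we wish. Each of its lists spans $\mathbb R^p$, so it also satisfies (P) for RDSA. With these same perturbations, averaged SPSA attains $n^{-2/5}$, while averaged RDSA cannot beat $n^{-1/3}$.

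The exponent $2/5$ is also the minimax exponent for objectives with five bounded derivatives [2, 11]. Theorem 2(c) is a different kind of bound. It holds for a fixed, infinitely differentiable objective, where the modified algorithms of [5, 7, 11] can approach the exponent $1/2$. The SPSA iterates must stray from $x^*$ by an amount of order $c_n^2$. Averaging can cancel that displacement, but the nonlinearity of $f$ leaves a bias of the order of its square.

Our designs use nearly singular mean matrices, and the symmetrization uses many lists. The constant in Theorem 1 may therefore be very large, and we make no claim about moderate sample sizes.

## 7. Conclusion

We determined the best convergence exponents that bounded, persistently exciting perturbations can give to SPSA and RDSA with power-law gains. From dimension three on, averaged SPSA reaches $n^{-2/5}$ while RDSA stays at $n^{-1/3}$, so the structure of the algorithm does affect its performance. The lower bounds do not cover perturbations that are unbounded, adapted to the measurements, or not persistently exciting. These cases, and the search for designs with good constants, remain open.
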